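\documentclass[smallcondensed]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Expanding the Reciprocal of a $\phi$-function by Finite Partial Fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Boito, Eidelman and Gemignani expressed the matrix function $\psi_1(A)$, where
$\psi_1(z)=z/(e^z-1)$, as a Taylor polynomial plus a series of rational terms.
We give a short, self-contained proof of their theorem, for every order of the
expansion and every complex square matrix with no eigenvalue of the form
$2\pi\ii k$, $k\in\mathbb Z\setminus\{0\}$. Following Euler, we replace $e^z$ by
$(1+z/N)^N$. The whole expansion, polynomial part included, then becomes the
partial fraction decomposition of one rational function, and the theorem is its
termwise limit. The proof uses no Fourier series, contour integrals, cotangent
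series or values of the zeta function.
\end{abstract}

\section{Introduction}\label{sec:intro}

The matrix functions associated with
\[
\phi_1(z)=\frac{e^z-1}{z}=\sum_{j=0}^\infty\frac{z^j}{(j+1)!},
\qquad \psi_1(z)=\frac1{\phi_1(z)}
\]
are basic tools in the numerical treatment of differential equations. For
$A\in\mathbb C^{d\times d}$, the matrix $\psi_1(A)=\phi_1(A)^{-1}$ exists exactly
when the spectrum $\sigma(A)$ contains no zero of $\phi_1$, that is, when
\begin{equation}\label{hyp}
2\pi\ii k\notin\sigma(A),\qquad k=\pm1,\pm2,\dots
\end{equation}
Under this condition, the main theorem of Boito, Eidelman and Gemignani
\cite[Theorem 2]{BEG} states that for every integer $n>0$
\begin{equation}\label{goal}
\psi_1(A)=p_n(A)+2(-1)^n\sum_{k=1}^\infty
\left(\frac A{2\pi}\right)^{2(n+1)}\frac1{k^{2n}}
\left(\left(\frac A{2\pi}\right)^2+k^2I_d\right)^{-1},
\end{equation}
where, with $B_j$ denoting the Bernoulli numbers,
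\begin{equation}\label{pn}
p_n(z)=1-\frac z2+\sum_{j=1}^{n}\frac{B_{2j}}{(2j)!}z^{2j}.
\end{equation}
The purpose of this note is to simplify the proof of \eqref{goal}.

\subsection{Applications}

Suppose that a solution of $u'=Au+p$ is observed at times $0$ and $1$, and that the
constant source $p$ is unknown. Under \eqref{hyp} it can be recovered as
\begin{equation}\label{source}
p=\psi_1(A)\bigl(u(1)-u(0)\bigr)-Au(0).
\end{equation}
Similarly, $v(t)=e^{tA}\psi_1(A)v_0$ is the solution of $v'=Av$ whose mean over
$[0,1]$ is $v_0$. The Taylor series of $\psi_1$ has radius of convergence $2\pi$,
which limits its use in such problems. The truncations of \eqref{goal} converge
whenever $\psi_1(A)$ exists, and they are evaluated by solving shifted linear
systems. We refer to \cite{BEG,AG} for algorithms and experiments.

\subsection{Derivations of the expansion of $\psi_1(A)$}

The proof in \cite{BEG} expands $e^{zt}/(e^{2\pi z}-1)$ in a Fourier series in $t$,
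removes the jump at the endpoints, and accelerates the series by induction, using
the Fourier series of the Bernoulli polynomials. Aceto and Gemignani \cite{AG} later
obtained the expansion from the Lanczos representation of a smooth function, which
also rests on Fourier theory.

A second route, given in a remark of \cite{BEG}, starts from the scalar case $n=0$.
Each term is expanded by a finite geometric sum, and the resulting polynomial is
identified through Euler's formula for $\zeta(2j)$. The case $n=0$ is the partial
fraction series of the cotangent, so the analytic work lies in the starting point.
That series has elementary proofs, notably by the Herglotz trick \cite{AZ}, which
treats real arguments and is followed by analytic continuation \cite{Eberl}, and by
limits of finite trigonometric identities \cite{Knopp,Hofbauer}. After any of these,
one must still raise the order, identify the polynomial and pass to matrices.

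A third route is Cauchy's method for expanding a meromorphic function
\cite[\S7.4]{WW}, in which $\psi_1(w)w^{-2n-2}(w-z)^{-1}$ is integrated over growing
contours. It reaches every order directly. It needs the residue theorem and a bound
for $\psi_1$ on contours that pass between the poles.

Our proof combines two classical ideas. From Euler \cite[Chapters IX--X]{Euler} we
take the replacement of $e^z$ by $(1+z/N)^N$; as usual, the limit is justified by
Tannery's theorem (see \cite{Bromwich,Hofbauer}). From Cauchy's method we take the
division by a power of the variable. These are the closest antecedents that we know,
and our contribution is only the observation that making the division
\emph{before} the limit proves the full matrix theorem in one step. This has the
following effects.
\begin{enumerate}
\item The function to be decomposed is rational. Ordinary partial fractions
therefore take the place of the Fourier convergence theorem, the residue theorem
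or the cotangent series.
\item The polynomial part is produced by the pole at the origin. There is no
induction on $n$, and no numerical series has to be summed.
\item A rational identity can be evaluated at a matrix as it stands. Singular and
non-diagonalizable matrices need no separate argument.
\item The poles are controlled by the single inequality $\sin x\ge 2x/\pi$ on
$[0,\pi/2]$, and every series that occurs converges absolutely.
\end{enumerate}

\subsection{Structure of the paper}

Section \ref{sec:finite} establishes the finite identity, and Subsection
\ref{sec:limit} completes the proof of \eqref{goal} by taking its limit. Section
\ref{sec:time} applies the same argument to $e^{tA}\psi_1(A)$ for $0\le t\le1$.
Section \ref{sec:concl} contains closing comments.

\section{Partial Fractions and the Reciprocal of the $\phi_1$-function}
\label{sec:finite}

Fix an integer $n\ge0$. By definition, $B_j/j!$ is the coefficient of $z^j$ in the
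power series of $\psi_1=1/\phi_1$. The function $\psi_1(z)+z/2=(z/2)\coth(z/2)$ is
even, so the polynomial $p_n$ in \eqref{pn} is this power series truncated after
the term in $z^{2n+1}$.

For odd $N\ge3$ consider the polynomial
\[
f_N(z)=\frac{(1+z/N)^N-1}{z}.
\]
It has degree $N-1$ and constant term $1$. Its zeros are the $N-1$ distinct numbers
\[
z_{k,N}=N(\omega_N^k-1),\qquad 0<|k|<N/2,\qquad\text{where }\omega_N=e^{2\pi\ii/N}.
\]
Let $p_{n,N}$ be the power series of $1/f_N$ truncated after the term in $z^{2n+1}$.
The following identity is a finite version of \eqref{goal}.

\begin{lemma}\label{lem}
For $n\ge0$ and odd $N\ge3$ we have
\begin{equation}\label{finite}
\frac1{f_N(z)}=p_{n,N}(z)+z^{2n+2}\sum_{0<|k|<N/2}
\frac{\omega_N^k}{z_{k,N}^{2n+1}}\,\frac1{z-z_{k,N}}.
\end{equation}
\end{lemma}

\begin{proof}
The rational function
\begin{equation}\label{R}
R(z)=\frac1{z^{2n+2}f_N(z)}=\frac1{z^{2n+1}\bigl((1+z/N)^N-1\bigr)}
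\end{equation}
vanishes at infinity, so it is the sum of its principal parts. The principal part
at $0$ is $p_{n,N}(z)/z^{2n+2}$. The other poles $z_{k,N}$ are simple. At $z_{k,N}$
the derivative of $(1+z/N)^N-1$ equals $\omega_N^{k(N-1)}=\omega_N^{-k}$, so the
coefficient of $1/(z-z_{k,N})$ is $\omega_N^k/z_{k,N}^{2n+1}$. Multiplication by
$z^{2n+2}$ gives \eqref{finite}. \qed
\end{proof}

\subsection{The passage to the $\psi_1$-function}\label{sec:limit}

Let $\|\cdot\|$ be the spectral norm. We shall use dominated convergence for series,
in the following form.

\begin{theorem}[Tannery; see \cite{Bromwich}]\label{tannery}
Let $T_{k,N}$ be matrices, with $k$ in a countable set, such that $T_{k,N}\to T_k$
as $N\to\infty$ for each $k$. Suppose that $\|T_{k,N}\|\le M_k$ for all $N$ and all
$k$ outside a fixed finite set, where $\sum_kM_k<\infty$. Then $\sum_kT_k$ converges
absolutely and $\sum_kT_{k,N}\to\sum_kT_k$.
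\end{theorem}

Indeed, outside a large finite set of indices both sums are small uniformly in $N$,
and on that set the limit can be taken term by term.

Now let $A$ satisfy \eqref{hyp}, and let $N\to\infty$ through odd values. The
coefficient of $z^j$ in $f_N$ is
\[
\binom N{j+1}\frac1{N^{j+1}}=\frac1{(j+1)!}\prod_{\nu=1}^{j}\Bigl(1-\frac\nu N\Bigr).
\]
It lies between $0$ and $1/(j+1)!$ and tends to $1/(j+1)!$. Hence
$f_N(A)\to\phi_1(A)$ by Theorem \ref{tannery}. It follows that $f_N(A)$ is
invertible for large $N$, and that
\begin{equation}\label{limits}
f_N(A)^{-1}\to\psi_1(A),\qquad p_{n,N}(A)\to p_n(A).
\end{equation}
The second limit holds because the $j$th coefficient of $1/(1+c_1z+c_2z^2+\cdots)$
is a polynomial in $c_1,\dots,c_j$.

For such $N$ the factors $A-z_{k,N}I_d$ of $f_N(A)$ are invertible too. Since
\eqref{finite} multiplied by $f_N$ is an identity between polynomials, we may
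substitute $A$ for $z$ and obtain
\begin{equation}\label{finiteA}
f_N(A)^{-1}=p_{n,N}(A)+A^{2n+2}\sum_{0<|k|<N/2}
\frac{\omega_N^k}{z_{k,N}^{2n+1}}\,(A-z_{k,N}I_d)^{-1}.
\end{equation}
Call the $k$th term of the sum $T_{k,N}$, and put $T_{k,N}=0$ for $|k|>N/2$. For
fixed $k\ne0$ we have $\omega_N^k\to1$ and $z_{k,N}\to2\pi\ii k$, so by \eqref{hyp}
\[
T_{k,N}\to T_k=(2\pi\ii k)^{-2n-1}(A-2\pi\ii kI_d)^{-1}.
\]
Moreover,
\[
|z_{k,N}|=2N\sin\frac{\pi|k|}N\ge4|k|,\qquad 0<|k|<N/2.
\]
If in addition $|k|\ge\|A\|$, the Neumann series gives
\begin{equation}\label{bound}
\|T_{k,N}\|\le\frac1{|z_{k,N}|^{2n+1}\,(|z_{k,N}|-\|A\|)}\le\frac1{k^2}.
\end{equation}
By Theorem \ref{tannery} and \eqref{limits}, the limit of \eqref{finiteA} is
therefore
\[
\psi_1(A)=p_n(A)+A^{2n+2}\sum_{k\ne0}T_k .
\]
Finally, we group opposite indices. The identity
$\frac1{z-\mu}-\frac1{z+\mu}=\frac{2\mu}{z^2-\mu^2}$ with $\mu=2\pi\ii k$ yields
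\[
T_k+T_{-k}=\frac{2(-1)^n}{(2\pi)^{2n+2}k^{2n}}
\left(\left(\frac A{2\pi}\right)^2+k^2I_d\right)^{-1}.
\]
This completes the proof of the theorem of \cite{BEG}, including the case $n=0$.

\begin{theorem}\label{main}
Let $A\in\mathbb C^{d\times d}$ satisfy \eqref{hyp}, let $n\ge0$ be an integer, and
let $p_n$ be given by \eqref{pn}. Then
\[
\psi_1(A)=p_n(A)+2(-1)^n\sum_{k=1}^\infty
\left(\frac A{2\pi}\right)^{2(n+1)}\frac1{k^{2n}}
\left(\left(\frac A{2\pi}\right)^2+k^2I_d\right)^{-1},
\]
and the series converges absolutely.
\end{theorem}

\begin{remark}
The two classical facts on which the second proof in \cite{BEG} relies are now
consequences. The cotangent series is the case $d=1$, $n=0$, $A=2\pi\ii x$. For
Euler's formula, take $A=z$ real, subtract $p_n(z)$, divide by $z^{2n+2}$ and let
$z\to0$. The result is
\[
\frac{B_{2n+2}}{(2n+2)!}=\frac{2(-1)^n\zeta(2n+2)}{(2\pi)^{2n+2}}.
\]
\end{remark}

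\begin{remark}
The polynomial $f_N$ has a natural meaning in the inverse problem. The explicit
Euler scheme $u_{j+1}=u_j+(Au_j+p)/N$ gives $u_N-u_0=f_N(A)(Au_0+p)$. Thus
$f_N(A)^{-1}$, when it exists, is the matrix that replaces $\psi_1(A)$ in
\eqref{source} after discretization in time.
\end{remark}

\section{An application to the nonlocal problem}\label{sec:time}

The Fourier approach also gives an expansion depending on time; see
\cite[Lemma 1]{BEG} and \cite[formula (1.6)]{AG}. It represents the solution
$e^{tA}\psi_1(A)v_0$ of the problem with prescribed mean. Although Theorem
\ref{main} did not require this expansion, we can recover it by giving $R$ a
numerator.

Fix $t\in[0,1]$ and set $\ell=\lfloor tN\rfloor$, $g_N(z)=(1+z/N)^\ell$. The
denominator in \eqref{R} has degree $N+2n+1>\ell$, so $g_NR$ vanishes at infinity.
Also $g_N(z_{k,N})=\omega_N^{k\ell}$. Decomposing $g_NR$ as in Lemma \ref{lem} and
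substituting $A$, we find for large odd $N$ that
\begin{equation}\label{finitet}
g_N(A)f_N(A)^{-1}=q_N(A)+A^{2n+2}\sum_{k\ne0}\omega_N^{k\ell}\,T_{k,N},
\end{equation}
where $q_N$ is the power series of $g_N/f_N$ truncated after the term in $z^{2n+1}$.

The coefficient $\binom\ell jN^{-j}$ of $z^j$ in $g_N$ lies between $0$ and $1/j!$
and tends to $t^j/j!$. Hence $g_N(A)\to e^{tA}$, and for $j\le2n+1$ the $j$th
coefficient of $q_N$ tends to that of $e^{tz}\psi_1(z)$. The latter is $B_j(t)/j!$,
by the definition of the Bernoulli polynomials. The factor $\omega_N^{k\ell}$ tends
to $e^{2\pi\ii kt}$ and has modulus one, so the bound \eqref{bound} is unaffected.
We may thus pass to the limit in \eqref{finitet}. With $X=A/(2\pi)$ and
$\theta=2\pi kt$, opposite indices combine to
\[
e^{\ii\theta}T_k+e^{-\ii\theta}T_{-k}
=\frac{2(-1)^n}{(2\pi)^{2n+2}k^{2n}}
\Bigl(\cos\theta\,I_d+\frac{\sin\theta}kX\Bigr)(X^2+k^2I_d)^{-1}.
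\]
We have proved the following, with no special treatment of the endpoints $t=0,1$.

\begin{theorem}
Let $A\in\mathbb C^{d\times d}$ satisfy \eqref{hyp} and put $X=A/(2\pi)$. For every
integer $n\ge0$ and every $t\in[0,1]$,
\begin{multline*}
e^{tA}\psi_1(A)=\sum_{j=0}^{2n+1}\frac{B_j(t)}{j!}A^j\\
+2(-1)^n\sum_{k=1}^\infty\frac{X^{2n+2}}{k^{2n}}
\Bigl(\cos(2\pi kt)I_d+\frac{\sin(2\pi kt)}kX\Bigr)(X^2+k^2I_d)^{-1}.
\end{multline*}
\end{theorem}

\section{Conclusion and Future Work}\label{sec:concl}

For every square matrix at which $\psi_1$ is defined, the mixed polynomial-rational
expansion of \cite{BEG} is the termwise limit of the partial fraction decomposition
of \eqref{R}. The pole at the origin supplies the polynomial, and the remaining
poles supply the series.

The argument uses the finiteness of $\|A\|$, both in \eqref{limits} and in
\eqref{bound}. A natural question, which we have not studied, is whether the implicit
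approximation $(1-z/N)^{-N}$ gives a similarly short treatment of unbounded
generators of semigroups.

\end{document}
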